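# Combining confidence distributions (CDs) – an impossibility theorem for vector parameters

Claude

*Autonomous unpublished manuscript*

**Abstract:** Independent confidence distributions (CDs) for a scalar parameter can be combined into a more precise exact CD, with no knowledge of the models behind them. We ask whether this is possible for a vector parameter, using CDs in the linear sense of Singh, Xie and Strawderman. In dimension two or more, every continuous rule that preserves exactness, randomized or not, returns on average a mixture of its inputs. Moreover, the weight of a study cannot depend on what that study reported. Hence the combined CD is never less dispersed than the best input, and a nonrandomized rule must always report the same study. The method also applies to multivariate medians. Under half-space symmetry, an estimator that is median unbiased for $\theta_1$, $\theta_2$ and $\theta_1+\theta_2$ estimates each of them exactly as well as one observation does.

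*AMS subject classifications:* primary 62F25, 62H12; secondary 62G05, 44A12.

*Keywords and phrases:* confidence distribution, combining information, Cramér–Wold device, half-space symmetry, median unbiasedness, linear pool.

## 1. Introduction and the question

A confidence distribution (CD) for a scalar parameter is a data-dependent distribution whose quantiles are exact confidence limits. Much of its practical appeal comes from the ease with which CDs are combined. Singh, Xie and Strawderman [12] showed that $m$ independent CDs for a common parameter can be turned into one exact CD by someone who knows only the reported CDs. For studies of comparable size, the spread typically falls by a factor $\sqrt m$. This is the basis of the CD approach to meta-analysis (Xie, Singh and Strawderman [15]).

For $\theta\in\mathbb R^k$, Singh, Xie and Strawderman [13] defined a CD in the linear sense ($l$-CD) as a distribution whose projection on each direction $u$ is a CD for $u'\theta$. They suggested combining $l$-CDs one direction at a time, and left open when the resulting marginals belong to a joint distribution. That is only one of many conceivable procedures. A rule could use all directions at once, adapt to the shapes of its inputs, or randomize. So we ask: *is there any rule that turns independent $l$-CDs into a more precise $l$-CD?*

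Throughout, $m\ge2$, and $k\ge2$ except in Example 1.1. A half-space is a set $A(u,t)=\{y:u'y\le t\}$ with unit normal $u$. Half-spaces converge when $(u,t)$ does. We say that $A$ *passes through* the points of its boundary $\partial A$, and that two half-spaces *cross* if their normals are not parallel.

**Definition 1.1.** A random distribution $H$ on $\mathbb R^k$, giving no mass to hyperplanes, is *calibrated at* $\theta$ if $H(A)$ is $U(0,1)$ for every half-space $A$ through $\theta$. We also call its law calibrated at $\theta$.

An $l$-CD is a data-dependent distribution that is always calibrated at the true value. Conversely, every $H$ calibrated at $\theta_0$ arises from an $l$-CD: let the experiment consist of observing $H$ translated by $\theta-\theta_0$.

Let $\mathcal H$ be the set of distributions on $\mathbb R^k$ with strictly positive $C^\infty$ densities, with the total variation distance. Rules need only handle inputs from $\mathcal H$, which makes an impossibility result stronger. Write $\mathbf H=(H_1,\dots,H_m)$, and $\mathbf H_{-i}$ for this list without $H_i$.

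**Definition 1.2.** A *rule* assigns to $\mathbf H\in\mathcal H^m$, measurably and possibly with external randomization, a distribution $H_c$ that gives no mass to hyperplanes. Its *mean output* is $T(\mathbf H)=E(H_c\mid\mathbf H)$. The rule is *continuous* if $T(\mathbf H)(A)$ is continuous in $\mathbf H$ for each half-space $A$. It is *exact* if, for every $\theta$, $H_c$ is calibrated at $\theta$ whenever the $H_i$ are independent and calibrated at $\theta$.

Any rule that sees its inputs only through a fixed number of random draws from them is continuous.

**Example 1.1.** (*Scalar parameter*) For $k=1$, the formula
$$H_c(A)=\Phi\Big(m^{-1/2}\sum_i\Phi^{-1}(H_i(A))\Big)$$
defines a continuous exact rule [12]. It takes the CDs $N(Z_i,1)$ to $N(\bar Z,1/m)$.

**Example 1.2.** (*Two bivariate normal studies*) Let $H_i=N(Z_i,\Sigma_i)$ with $Z_i\sim N(\theta,\Sigma_i)$, $\Sigma_1=\mathrm{diag}(1,49)$ and $\Sigma_2=\mathrm{diag}(49,1)$. The formula above gives marginal variances $49/32$ along both axes and $25/2$ along both diagonals. No joint distribution has these marginals. Yet inverse-variance weighting gives an $l$-CD with covariance $(49/50)I$, justified by the knowledge that the $\Sigma_i$ do not depend on the data. The failure of one formula therefore does not settle our question.

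**Example 1.3.** (*Impartial lotteries*) Call nonnegative weights $w_1,\dots,w_m$ with sum one *impartial* if each $w_i$ is a function of $\mathbf H_{-i}$ only. An instance is
$$w_i=\{1+a(H_{i+1})-a(H_{i-1})\}/m,$$
with $0\le a\le1$ and indices taken modulo $m$. Report $H_i$ with probability $w_i$. For $A$ through $\theta$, independence gives $P(H_c(A)\le\alpha)=\sum_iE(w_i)\,\alpha=\alpha$. This rule is exact.

Our main result says that, on average, nothing else is possible.

**Theorem 1.1.** *Let $k\ge2$. A map $T$ is the mean output of a continuous exact rule if and only if*
$$T(\mathbf H)=\sum_{i=1}^m w_i(\mathbf H_{-i})\,H_i\tag{1.1}$$
*for some continuous impartial weights.*

The necessity of (1.1) uses much less than exactness. Say that $T$ is *balanced at* $A$ if $E\,T(\mathbf H)(A)=1/2$ whenever the $H_i$ are independent and calibrated at a common point of $\partial A$. This says only that a draw from $H_c$ is median unbiased in the direction of the normal of $A$. An exact rule is balanced at every half-space, and that is all we use.

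Sections 2 and 3 prove the theorem. Section 4 draws the consequences for precision, and Section 5 treats multivariate medians.

Existing methods for vector parameters ask for something other than an exact $l$-CD. Liu, Liu and Xie [9] multiply confidence densities and obtain asymptotic validity. Cunen and Hjort [2] convert CDs into likelihoods. Liu, Liu and Xie [10] combine centrality functions, and Cella [1] combines possibility contours; these methods concern confidence regions rather than linear marginals. The closest antecedent of (1.1) is the theorem of McConway [11]. He derives a linear pool by assuming that the pooled probability of each event depends only on the individual probabilities of that event. No such assumption is made here, and the dimension plays no role in his theorem. Hora [6] and Gneiting and Ranjan [4] showed that nontrivial linear pools destroy calibration, and we use their variance argument in Theorem 4.2. The notion of impartial weights is taken from de Clippel, Moulin and Tideman [3].

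## 2. Reduction to a single half-space

A rule that is balanced at $A$ may exploit the calibration of its inputs in all directions. We show that the other directions are of no use to it.

Let $\mathcal M$ be the space of finite signed measures on $\mathcal H$, with total variation norm $\|\cdot\|$. Let $\pi_A\nu$ be the image of $\nu\in\mathcal M$ under $H\mapsto H(A)$. Let $\mathcal M_A$ be the set of $\nu$ for which $\pi_A\nu$ is a multiple, possibly zero, of Lebesgue measure on $(0,1)$. For a bounded function $F$ of several variables, $F(\nu_1,\dots,\nu_r)$ denotes its integral against the product measure. Put
$$f_A(\mathbf H)=T(\mathbf H)(A)-\tfrac12 .$$
Finally, let $\Lambda_\theta$ be the law of the random distribution $N(Z,I)$ with $Z\sim N(\theta,I)$. It is calibrated at $\theta$.

**Proposition 2.1.** *Let $T$ map $\mathcal H^m$ to distributions on $\mathbb R^k$. If $T$ is continuous and balanced at $A$, then $f_A(\nu_1,\dots,\nu_m)=0$ for all $\nu_1,\dots,\nu_m\in\mathcal M_A$.*

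We first need a large supply of calibrated laws. Call $H$ *tame* if $H=cN(0,I)+(1-c)K$, where $0<c\le1$ and $K$ has a $C_c^\infty$ density. Tame distributions are dense in $\mathcal H$. Write $H\sim_\theta H'$ if both are tame and they agree on all half-spaces through $\theta$.

Given $\theta$, let $G=N(Z,I)$, where $Z-\theta$ has a fixed spherically symmetric $C_c^\infty$ density. For $0<\eta<1$, let $L_{H,\eta}$ be the law of $(1-\eta)H+\eta G$.

**Lemma 2.1.** *If $H\sim_\theta H'$, there are $\epsilon>0$ and a nonnegative $R\in\mathcal M$ such that both $\epsilon L_{H,\eta}+R$ and $\epsilon L_{H',\eta}+R$ are probability laws calibrated at $\theta$.*

*Proof.* Let $A_u=A(u,u'\theta)$. Let $\kappa(z)\propto(1+|z|^2)^{-(k+1)/2}$ be the spherical Cauchy density, and let $C_z$ be this distribution recentered at $\theta+z$. Then $C_z(A_u)=F_0(-u'z)$, where $F_0$ is the standard Cauchy cdf. Thus $C_z$ is calibrated at $\theta$ when $z$ has density $\kappa$.

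The function $u\mapsto H(A_u)$ is smooth, being locally the integral of a rotated density over a fixed half-space. The variable $G(A_u)$ has a $C_c^\infty$ density on $(0,1)$ that is free of $u$. Hence the density $q(u,t)$ of
$$-F_0^{-1}\big((1-\eta)H(A_u)+\eta G(A_u)\big)$$
is smooth in $(u,t)$ and has compact support. Also $q(-u,t)=q(u,-t)$, so that
$$\chi(ru)=\int e^{irt}q(u,t)\,dt,\qquad r\in\mathbb R,$$
defines a function on $\mathbb R^k$. It is smooth away from the origin, and it and its derivatives decrease rapidly at infinity. The difference $\chi_0(\omega)=\chi(\omega)-e^{-|\omega|^2}$ equals $r$ times a smooth function of $(r,u)$. Therefore
$$|\partial^\alpha\chi_0(\omega)|\le c_\alpha|\omega|^{1-|\alpha|},\qquad \omega\ne0.$$

Let $\psi$ be the inverse Fourier transform of $\chi$. It is real and bounded. For large $|z|$, split the inversion integral of $\chi_0$ by a smooth cutoff at $|\omega|\asymp1/|z|$. The inner part is $O(|z|^{-k-1})$. So is the outer part, after $k+2$ integrations by parts. (This is the familiar decay estimate for inverse Radon transforms; see Solmon [14].) Consequently $\epsilon|\psi|\le\kappa$ for some $\epsilon>0$.

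By Fourier inversion, the image of $\psi(z)\,dz$ under $z\mapsto u'z$ has density $q(u,\cdot)$. So $\int\delta_{C_z}\psi(z)\,dz$ has the same image under each $\pi_{A_u}$ as $L_{H,\eta}$, and also as $L_{H',\eta}$. Take $R=\int\delta_{C_z}\{\kappa(z)-\epsilon\psi(z)\}\,dz$. □

Let $\Gamma=\{z\in\mathbb R^k:z_k>0\}$. The next lemma is of Liouville type.

**Lemma 2.2.** *Let $\Psi$ be bounded and measurable on $\Gamma^r$. Suppose that*
$$\Psi(\delta_{z_1+t_1e}-\delta_{z_1},\dots,\delta_{z_r+t_re}-\delta_{z_r})=0$$
*for all $z_i,e\in\Gamma$ and $t_i\ge0$. Then $\Psi(\delta_{z_1'}-\delta_{z_1},\dots,\delta_{z_r'}-\delta_{z_r})=0$ for all $z_i,z_i'\in\Gamma$.*

*Proof.* Choose $r(k-1)+1$ vectors $e_l\in\Gamma$, any $k$ of which are linearly independent. Let $\gamma_l$ be the uniform distribution on the segment $[0,ae_l]$. By Fubini's theorem, $\Psi$ vanishes if, for a common $l$, each argument is the convolution of $\delta_0-\gamma_l$ with a finite signed measure on $\Gamma$.

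Expand each $\alpha_i=\delta_{z_i'}-\delta_{z_i}$ as
$$\alpha_i=\sum_S\ \alpha_i*\prod_{l\in S}\gamma_l*\prod_{l\notin S}(\delta_0-\gamma_l),$$
where $S$ runs over all sets of indices and the products are convolutions. The terms have norms bounded uniformly in $a$.

If $|S|\ge k$, one convolution factor is the uniform distribution on a fixed parallelepiped dilated by $a$. Its convolution with $\alpha_i$ tends to zero in norm as $a\to\infty$. If instead all $r$ arguments use sets of size at most $k-1$, some $l$ belongs to none of these sets, and the value of $\Psi$ is zero. Letting $a\to\infty$ proves the lemma. □

*Proof of Proposition 2.1.* We begin with the following claim.

**Claim.** Let $F$ be bounded and continuous on $\mathcal H^r$. Suppose that
$$F(\delta_{H_1}-\delta_{H_1'},\dots,\delta_{H_r}-\delta_{H_r'})=0\tag{2.1}$$
whenever $H_i\sim_\theta H_i'$ for all $i$, with a common $\theta\in\partial A$. Then $F(\nu_1,\dots,\nu_r)=0$ whenever all $\pi_A\nu_i=0$.

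Use coordinates in which $\partial A=\{y_k=0\}$. The map
$$\tau(y)=(y_1,\dots,y_{k-1},1)/|y_k|$$
takes each open side of $\partial A$ diffeomorphically onto $\Gamma$. For $e\in\Gamma$, put $\theta=(e_1,\dots,e_{k-1},0)/e_k\in\partial A$. Adding $te$ to $\tau(y)$, with $t\ge0$, replaces $y$ by
$$\theta+\frac{y-\theta}{1+te_k|y_k|}.$$
This moves $y$ along its ray from $\theta$, so it preserves membership in every half-space through $\theta$.

Given a side of $\partial A$ and a density $\beta\in C_c^\infty(\Gamma)$, let $\beta_z$ be the distribution on that side whose image under $\tau$ has density $\beta(\cdot-z)$. For tame $K$ and $0<c<1$, consider the family
$$H(z)=(1-c)K+c\beta_z,\qquad z\in\Gamma.$$
We have $H(z+te)\sim_\theta H(z)$. Apply Lemma 2.2 with one such family in each argument. It shows that (2.1) holds whenever each pair $H_i,H_i'$ belongs to one such family.

Now let $H,H'\in\mathcal H$ have $H(A)=H'(A)=p$. Every density on $\Gamma$ is approximated in $L^1$ by averages $N^{-1}\sum_j\beta(\cdot-z_j)$, if the support of $\beta$ is close to the origin and $N$ is large. So both $H$ and $H'$ can be approximated by distributions of the form
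$$\eta N(0,I)+\frac{1-\eta}N\sum_{j=1}^N\big\{p\,\beta^{\rm in}_{z_j}+(1-p)\,\beta^{\rm out}_{z_j^*}\big\},$$
with the same $\eta$, $\beta$ and $N$. The superscripts indicate the side of $\partial A$. The two approximants are joined by $2N$ steps, each within one of the above families. Telescoping and continuity give (2.1) whenever $H_i(A)=H_i'(A)$ for all $i$.

Choose a continuous family $N_p\in\mathcal H$ with $N_p(A)=p$. If $\pi_A\nu=0$, then $\nu=\int(\delta_H-\delta_{N_{H(A)}})\,\nu(dH)$. Integrating (2.1) proves the claim.

Fix $\theta_0\in\partial A$. We show by induction on $j$ that $f_A$ vanishes when any $j$ of its arguments equal $\Lambda_{\theta_0}$ and the others lie in the kernel of $\pi_A$. For $j=m$, this is balance. Let $j<m$, and assume the assertion for smaller values.

Take $\theta\in\partial A$. Put $\Lambda_\theta$ in the $j$ chosen places, and differences $\delta_{H_i}-\delta_{H_i'}$ with $H_i\sim_\theta H_i'$ in the others. Then $f_A=0$. Indeed, balance and Lemma 2.1 give this with $L_{H_i,\eta}-L_{H_i',\eta}$ in place of the differences, and we may let $\eta\to0$. Since $\pi_A(\Lambda_\theta-\Lambda_{\theta_0})=0$, the induction hypothesis allows us to replace each $\Lambda_\theta$ by $\Lambda_{\theta_0}$. The claim, with $r=m-j$, completes the induction.

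Every member of $\mathcal M_A$ is a multiple of $\Lambda_{\theta_0}$ plus an element of the kernel, so the proposition follows. □

## 3. The form of an exact rule

Proposition 2.1 leaves room for nonlinear formulas such as that of Example 1.1. To exclude them, we let one study put an atom at a point $x$. In almost every direction, the marginal cdf of the output then jumps at $x$ by the same amount, namely the atom of the output. When the other studies are calibrated, Proposition 2.1 expresses this jump through the position of $x$ in the corresponding marginal of the first study. Its positions in two different directions are unrelated. So the jump cannot depend on the position, which forces linearity.

We prove a statement that will also serve in Section 5.

**Proposition 3.1.** *Let $T$ be the mean output of a continuous rule, balanced at all half-spaces with normals in a set $U$. Assume one of the following:*

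*(a) $U$ is the unit sphere;*

*(b) $U$ consists of two nonparallel vectors, and $T(\mathbf H)\le\sum_iH_i$ for all $\mathbf H$.*

*Fix $u_0\in U$. There are bounded real functions $w_i(\mathbf H_{-i})$ with sum one such that*
$$T(\mathbf H)(A)=\sum_iw_i(\mathbf H_{-i})H_i(A)$$
*whenever the normal of $A$ lies in $U\setminus\{\pm u_0\}$.*

Let $\mathcal A$ and $\mathcal A'$ be the classes of half-spaces with normals in $U$ and in $U\setminus\{\pm u_0\}$, respectively.

### 3.1. Regular laws

Let $\mathcal S$ consist of those $\nu\in\mathcal M$ for which every $\pi_A\nu$ has a density and $A\mapsto\pi_A\nu$ is continuous into $L^1(0,1)$. It is a closed subspace. Put $\mathcal S_A=\mathcal S\cap\mathcal M_A$.

For $\psi\in L^1(\mathbb R^k)$, the measure $\int\delta_{N(z,I)}\psi(z)\,dz$ lies in $\mathcal S$, since rigid motions act continuously on $L^1$. In particular, choose $\theta\in\partial A$ and, for $\rho\in L^1(0,1)$, put
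$$(Q_A\rho)(dH)=\rho(H(A))\,\Lambda_\theta(dH).$$
Then $Q_A\rho\in\mathcal S$, $\pi_AQ_A\rho=\rho$ and $\|Q_A\rho\|=\|\rho\|_1$. If $\nu\in\mathcal S_A$, then $\nu-Q_B(\pi_B\nu-\pi_A\nu)\in\mathcal S_B$. Thus
$$\operatorname{dist}(\nu,\mathcal S_B)\to0\quad\text{as }B\to A,\qquad\text{for }\nu\in\mathcal S_A.\tag{3.1}$$

For a distribution $K$ with a smooth density and $0<s<1$, let $\nu^{K,s}$ be the image of $\nu$ under $H\mapsto sK+(1-s)H$. This operation preserves $\mathcal S$, since translations act continuously on $L^1$.

**Lemma 3.1.** *Let $B_1,\dots,B_m,C_1,\dots,C_d$ be half-spaces with distinct boundaries.*

*(i) Given $l$ and $\rho\in L^1(0,1)$ with $\int\rho=0$, there is $\nu\in\mathcal S$ with $\pi_{B_l}\nu=\rho$, $\|\nu\|\le2\|\rho\|_1$, and $\pi_C\nu=0$ for every other half-space $C$ in the list.*

*(ii) Every $\nu\in\mathcal S$ is a sum $\nu^{(0)}+\dots+\nu^{(m)}$ of terms of norm $O(\|\nu\|)$, with $\nu^{(j)}\in\mathcal S_{B_l}$ whenever $j\ne l$. If $\nu$ lies in some $\mathcal S_{C_h}$, so does every term.*

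*(iii) Consider a multilinear map of $m-1$ arguments, each ranging over $\mathcal S$ or an intersection of some of the $\mathcal S_{C_h}$. Suppose that, for each $l$, it vanishes when all its arguments also lie in $\mathcal S_{B_l}$. Then it vanishes identically.*

*Proof.* (i) Take a ball centered on $\partial B_l$ that meets no other listed boundary. Let $b^+$ and $b^-$ be smooth distributions supported in this ball, inside and outside $B_l$ respectively. Put
$$K_p=pb^++(1-p)b^-,\qquad \nu_s=\int_0^1\Lambda_0^{K_p,s}\rho(p)\,dp\in\mathcal S.$$
For the other listed $C$, the number $K_p(C)$ is free of $p$, so $\pi_C\nu_s=0$. Also $\|\nu_s\|\le\|\rho\|_1$, and $\pi_{B_l}\nu_s\to\rho$ in $L^1$ as $s\to1$. Choose $s$ so that the remainder has norm at most $\|\rho\|_1/2$, repeat with the remainder, and sum the series.

(ii) For $l\ge1$, obtain $\nu^{(l)}$ from (i) with $\rho=\pi_{B_l}\nu-\nu(\mathcal H)$. Let $\nu^{(0)}$ be what is left of $\nu$.

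(iii) Split each argument as in (ii). Each resulting term uses only $m-1$ superscripts, so some $l\in\{1,\dots,m\}$ is unused. All the arguments of that term lie in $\mathcal S_{B_l}$. □

### 3.2. The response of a rule to an atom

Given bounded $(m-1)$-linear forms $w_1,\dots,w_m$ on $\mathcal S$, define
$$r_A(\boldsymbol\nu)=f_A(\boldsymbol\nu)-\sum_iw_i(\boldsymbol\nu_{-i})\int\{H(A)-\tfrac12\}\,\nu_i(dH),\qquad\boldsymbol\nu\in\mathcal S^m.$$
Let $\mathcal B$ be $\mathcal A$ or $\mathcal A'$. Say that $r$ has *order $j$ on* $\mathcal B$ if $r_A(\boldsymbol\nu)=0$ whenever $A\in\mathcal B$ and at most $j$ of the $\nu_i$ lie outside $\mathcal S_A$. By Proposition 2.1, $r$ always has order zero.

Suppose that $r$ has order $j$ on $\mathcal B$, that $A\in\mathcal B$, and that at most $j$ entries of $\boldsymbol\nu_{-1}$ lie outside $\mathcal S_A$. The bounded functional $r_A(\cdot,\boldsymbol\nu_{-1})$ vanishes on $\mathcal S_A$. It is therefore unchanged when $\nu_1$ is replaced by $Q_A\pi_A\nu_1$. Hence
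$$r_A(\nu_1,\boldsymbol\nu_{-1})=\int g_A\,d(\pi_A\nu_1),\qquad\int_0^1g_A(p)\,dp=0,\tag{3.2}$$
for a unique $g_A=g_A(\cdot\,;\boldsymbol\nu_{-1})\in L^\infty(0,1)$. For $\nu_0\in\mathcal S$ and $0<s<1$, put
$$D_{A,s}(\nu_0,\boldsymbol\nu_{-1})=\int\big\{g_A(s+(1-s)p)-g_A((1-s)p)\big\}\,(\pi_A\nu_0)(dp).$$

**Lemma 3.2.** *There are numbers $J_{x,s}(\nu_0,\boldsymbol\nu_{-1})$, depending only on $T$ and the displayed quantities, such that in the above situation*
$$D_{A,s}(\nu_0,\boldsymbol\nu_{-1})=J_{x,s}(\nu_0,\boldsymbol\nu_{-1})-s\,\nu_0(\mathcal H)\,w_1(\boldsymbol\nu_{-1})\qquad\text{for every }x\in\partial A.$$

*Proof.* Let $b_n$ be a smooth distribution supported within distance $1/n$ of $x$. Define the signed measure
$$\mu_n=T(\nu_0^{b_n,s},\boldsymbol\nu_{-1}).$$
Define $\bar\mu_n$ in the same way from $|\nu_0|,|\nu_2|,\dots,|\nu_m|$, so that $|\mu_n|\le\bar\mu_n$. Compactify $\mathbb R^k$ by a sphere at infinity. Pass to a subsequence along which $\mu_n\to\mu$ and $\bar\mu_n\to\bar\mu$ weakly, and set $J_{x,s}=\mu\{x\}$.

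Let $u$ be the normal of $A$. For $v\in U$ and $\delta>0$, put $B^\pm=A(v,v'x\pm\delta)$ and $S=B^+\setminus B^-$. If $h$ is continuous and $0\le h\le1_S$, then
$$\Big|\mu_n(S)-\int h\,d\mu_n\Big|\le\bar\mu_n(S)-\int h\,d\bar\mu_n.$$
Letting $n\to\infty$ and then $h\downarrow1_{\{x\}}$ gives
$$\limsup_n|\mu_n(S)-J_{x,s}|\le\bar\mu(\bar S\setminus\{x\}).\tag{3.3}$$

As $\delta\downarrow0$, the closure $\bar S$ decreases to the closure of the hyperplane through $x$ with normal $v$. In case (a), the right side of (3.3) then tends to zero for almost every $v$. This follows from Fubini's theorem, since each point other than $x$ lies in that closure only for a null set of $v$. In case (b), it tends to zero for $v=u$, since $\bar\mu$ is bounded by a multiple of $\delta_x$ plus a finite measure with a density. In either case, we can let $(v,\delta)\to(u,0)$ along a sequence for which $B^\pm\in\mathcal B$ and the right side of (3.3) tends to zero. Below, $o(1)$ refers to this sequence and is uniform in $n>1/\delta$.

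Fix smooth distributions $b^+$ and $b^-$ with compact supports in the interior of $A$ and in its complement. Put $\nu^\pm=\nu_0^{b^\pm,s}$. By (3.2), and since neither inputs nor outputs give mass to $\partial A$,
$$D_{A,s}=r_A(\nu^+-\nu^-,\boldsymbol\nu_{-1})=r_{B^+}(\nu^+,\boldsymbol\nu_{-1})-r_{B^-}(\nu^-,\boldsymbol\nu_{-1})+o(1).$$

Eventually $b^+(B^+)=b_n(B^+)=1$ and $b^-(B^-)=b_n(B^-)=0$. Thus $\pi_{B^\pm}(\nu^\pm-\nu_0^{b_n,s})=0$. By (3.1), the entries of $\boldsymbol\nu_{-1}$ that lie in $\mathcal S_A$ are within $o(1)$ of $\mathcal S_{B^\pm}$. The forms $r_B$ have order $j$ and are uniformly bounded. So we may replace both $\nu^\pm$ by $\nu_0^{b_n,s}$, at a cost $o(1)$.

The resulting difference involves only masses of the slab $S$. We have $b_n(S)=1$, and $\int H(S)\,|\nu_i|(dH)=o(1)$ for $i=0,2,\dots,m$. Therefore
$$D_{A,s}=\mu_n(S)-s\,\nu_0(\mathcal H)\,w_1(\boldsymbol\nu_{-1})+o(1).$$
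Now use (3.3). □

### 3.3. Construction of the weights

*Proof of Proposition 3.1.* We proceed in four steps.

*Step 1: linearity when the other studies are calibrated.* Take all $w_i=0$, $j=0$ and $\mathcal B=\mathcal A$. Let $A,B\in\mathcal A$ cross, and let all entries of $\boldsymbol\nu_{-1}$ lie in $\mathcal S_A\cap\mathcal S_B$. Lemma 3.2, at a point of $\partial A\cap\partial B$, gives $D_{A,s}=D_{B,s}$.

By Lemma 3.1(i), we can choose $\nu_0$ so that $\pi_A\nu_0=0$ while $\pi_B\nu_0$ is any integrable function with integral zero. Hence, for each $s$, the increment $g_B(q+s)-g_B(q)$ is almost everywhere constant on $(0,1-s)$. The distributional derivative of $g_B$ is thus invariant under translations, so $g_B$ is affine. Since it has mean zero,
$$g_B(p;\boldsymbol\nu_{-1})=\sigma_B(\boldsymbol\nu_{-1})\,(p-\tfrac12),\tag{3.4}$$
where $\sigma_B=12\int_0^1g_B(p)(p-\frac12)\,dp$.

The form $\sigma_B$ is defined, bounded and multilinear on all of $\mathcal S_B^{m-1}$. By Lemma 3.1(iii), applied with $m$ choices of $A$, identity (3.4) holds on all of $\mathcal S_B^{m-1}$. Lemma 3.2 now gives
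$$J_{x,s}(\nu_0,\boldsymbol\nu_{-1})=s\,\nu_0(\mathcal H)\,\sigma_B(\boldsymbol\nu_{-1})\qquad(B\in\mathcal A,\ x\in\partial B,\ \boldsymbol\nu_{-1}\in\mathcal S_B^{m-1}).\tag{3.5}$$

*Step 2: extension of the slopes.* By (3.5), $\sigma_A$ and $\sigma_B$ agree on their common domain if $A$ and $B$ cross. The same holds for parallel $B,B'\in\mathcal A$ with distinct boundaries. Indeed, $\sigma_B-\sigma_{B'}$ vanishes when its arguments also lie in $\mathcal S_A$ for some $A\in\mathcal A$ crossing them, and Lemma 3.1(iii) applies.

Fix distinct $B_1,\dots,B_m$ with normal $u_0$. Let $V_0=\bigcap_l\mathcal S_{B_l}$, and let $V_l$ be an algebraic complement of $V_0$ in $\bigcap_{l'\ne l}\mathcal S_{B_{l'}}$. By Lemma 3.1(ii), $V_0,\dots,V_m$ span $\mathcal S$. All of them except $V_l$ lie in $\mathcal S_{B_l}$, while $V_l\cap\mathcal S_{B_l}=\{0\}$. So their sum is direct, and $\mathcal S_{B_l}$ is the sum with $V_l$ omitted.

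On a product of $m-1$ of these summands, define $w_1=\sigma_{B_l}$ for any $l\ge1$ such that $V_l$ is not used. The choice of $l$ is immaterial, by the agreement just shown. Extend by multilinearity. Then
$$w_1=\sigma_{B_l}\quad\text{on }\mathcal S_{B_l}^{m-1},\qquad l=1,\dots,m.\tag{3.6}$$
Splitting the arguments as in the proof of Lemma 3.1(iii) shows that $w_1$ is bounded. Construct $w_2,\dots,w_m$ in the same way.

*Step 3: the remainder vanishes.* Use these forms in the definition of $r$. Suppose that $r$ has order $j<m$ on $\mathcal A'$, and let $A\in\mathcal A'$. Let $j$ specified entries of $\boldsymbol\nu_{-1}$ range over $\mathcal S$ and the others over $\mathcal S_A$. On this domain, $D_{A,s}(\nu_0,\cdot)$ is multilinear.

If all its arguments lie in $\mathcal S_{B_l}$, choose $x\in\partial A\cap\partial B_l$. Lemma 3.2, (3.5) and (3.6) then give $D_{A,s}=0$. By Lemma 3.1(iii), $D_{A,s}$ vanishes identically. Since $\nu_0$ and $s$ are arbitrary, $g_A$ is constant. It has mean zero, so $r_A(\cdot,\boldsymbol\nu_{-1})=0$.

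The same argument applies with any index in place of 1. Thus $r$ has order $j+1$. By induction, $r_A=0$ on $\mathcal S^m$ for all $A\in\mathcal A'$.

*Step 4: fixed inputs.* Given $\mathbf H$, put $\nu_{i,n}=\Lambda_0^{H_i,\,1-1/n}$. This is a probability law in $\mathcal S$, concentrated within distance $2/n$ of $H_i$. Fix a Banach limit, and define $w_i(\mathbf H_{-i})$ as its value on the bounded sequence $w_i((\nu_{h,n})_{h\ne i})$. Step 3 and continuity give
$$T(\mathbf H)(A)-\tfrac12=\sum_iw_i(\mathbf H_{-i})\{H_i(A)-\tfrac12\},\qquad A\in\mathcal A'.$$
Letting $A$ increase to $\mathbb R^k$ shows that the weights sum to one. □

*Proof of Theorem 1.1.* Sufficiency is Example 1.3. For necessity, apply Proposition 3.1(a). The two sides of (1.1) have the same projections in a dense set of directions, and hence the same Fourier transform.

Take $H_1=N(0,\epsilon^4I)$ and evaluate (1.1) on the ball $\{|y|\le\epsilon\}$. Since the weights are bounded, the value tends to $w_1(\mathbf H_{-1})$ as $\epsilon\to0$. Thus $w_1\ge0$.

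For continuity, let $\mathbf H_{-1}^n\to\mathbf H_{-1}$, and fix $H_1$ outside the linear span of $H_2,\dots,H_m$. Along any subsequence on which all the weights converge, their limits $w_i^*$ satisfy $T(\mathbf H)=\sum_iw_i^*H_i$. Comparison with (1.1) gives $w_1^*=w_1(\mathbf H_{-1})$. The other indices are treated alike. □

## 4. Precision of a combined CD

We use the criteria of Singh, Xie and Strawderman [13]. A CD random variable $\xi$ is a draw from $H$, given the data. For a loss $\phi\ge0$, the $\phi$-dispersion of $H$ is $d_\phi(\theta,H)=E\phi(\xi,\theta)$. An $l$-CD $H$ is more precise than $H'$ if $H(A)$ is stochastically no larger than $H'(A)$ for every half-space $A$ that excludes the true value.

**Theorem 4.1.** *Apply a continuous exact rule to independent $l$-CDs $H_1,\dots,H_m$ with values in $\mathcal H$, and put $p_i=Ew_i(\mathbf H_{-i})$. For every Borel set $B$ and every loss $\phi$,*
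$$P(\xi_c\in B)=\sum_ip_iP(\xi_i\in B),\qquad d_\phi(\theta,H_c)=\sum_ip_i\,d_\phi(\theta,H_i).$$
*If $H_c$ is more precise than every $H_i$, then for each $i$ with $p_i>0$ and each half-space $A$, the variables $H_c(A)$ and $H_i(A)$ have the same distribution.*

*Proof.* Take expectations in (1.1), using the independence of $w_i(\mathbf H_{-i})$ and $H_i$. This gives both identities.

For the last assertion, let $A$ exclude $\theta$. The number $EH_c(A)$ is at most each $EH_i(A)$, and it is their weighted average. So it equals $EH_i(A)$ when $p_i>0$. Stochastically ordered bounded variables with equal means have the same distribution. The remaining half-spaces are handled by complements and by calibration. □

In particular, a combination of any number of identically distributed studies has exactly the dispersion of one of them, under every loss.

**Theorem 4.2.** *A nonrandomized continuous exact rule has the form $H_c=H_i$ for a fixed $i$.*

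*Proof.* Apply Lemma 2.1 to a countable dense set of tame distributions, with $H'=H$ and $\eta=1/2,1/3,\dots$. A mixture of the resulting laws is calibrated at $\theta$ and has full support in $\mathcal H$. Draw the inputs independently from this law. Take $A$ through $\theta$ and put $U_i=H_i(A)$. Since $H_c=T(\mathbf H)$, exactness and impartiality give
$$E\Big(\sum_iw_iU_i\Big)^2=\frac13=E\sum_iw_iU_i^2.$$
Hence $\sum_{i<j}w_iw_j(U_i-U_j)^2=0$ almost surely. The $U_i$ are almost surely distinct, so one weight equals one almost surely. By continuity and full support, this holds at every $\mathbf H$. The index is constant because $\mathcal H^m$ is connected. □

**Remark 4.1.** It follows that every continuous scalar combining formula, other than the choice of one study, fails for some inputs to define a joint distribution when applied direction by direction. Theorem 4.1 shows that no continuous repair can keep both exactness and a gain over the best input. Rules that use further knowledge of the studies, as in Example 1.2, are not affected.

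Exactness is essential. With any positive tolerance, the familiar device of adding noise restores the $\sqrt m$ rate.

**Proposition 4.1.** *Fix $0<\delta<1$. For all large $m$ there is a continuous rule such that*
$$|P(H_c(A)\le\alpha)-\alpha|\le\delta$$
*for all independent inputs calibrated at $\theta$, all $A$ through $\theta$ and all $\alpha\in(0,1)$. If the inputs have a fixed common law, then $\xi_c-\theta=O_p(m^{-1/2})$.*

*Proof.* Draw $\xi_i$ from $H_i$, and put $j=\lfloor m/2-\{m\log(4k/\delta)/2\}^{1/2}\rfloor$. Form the box bounded, in each coordinate, by the $j$-th smallest and $j$-th largest of the draws. Each coordinate of $\xi_i-\theta$ has median zero. By Hoeffding's inequality, the box contains $\theta$ with probability at least $1-\delta/2$.

Let $c$ be its center, and let $\lambda$ be its diameter divided by $\delta$. Report $H_c=N(c+\lambda Z,\lambda^2I)$, with an independent $Z\sim N(0,I)$. For $A$ through $\theta$ with normal $u$,
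$$H_c(A)=\Phi\big(u'(\theta-c)/\lambda-u'Z\big).$$
When the box contains $\theta$, the shift in this formula is at most $\delta/2$ in absolute value. This proves the first assertion.

Under a common law, each coordinate of $\xi_i$ has a positive lower semicontinuous density, by Fatou's lemma. The density is thus bounded below near the median. So the corners of the box are within $O_p(m^{-1/2})$ of $\theta$. □

This rule inflates the spread by a factor of order at least $1/\delta$. We do not determine the best trade-off between calibration and spread. Nor do we know how far continuity can be weakened in Theorem 1.1.

## 5. Median unbiased estimation of a multivariate center

The result of this section needs no continuity assumption. A distribution $P$ is *half-space symmetric* about $\theta$ if $P(A)\ge1/2$ for every half-space $A$ through $\theta$ (Zuo and Serfling [16]). If $P$ has a density, then equality holds.

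Let $\hat\theta$ be a measurable, possibly randomized, estimator based on a sample $X_1,\dots,X_m$ from $P$. Call it *median unbiased in direction $u$* if
$$\Pr(u'\hat\theta\le u'\theta)=\tfrac12$$
for every half-space symmetric $P$ with a positive density. Such estimators are of interest because independent copies of them yield confidence regions; see Jain and Kuchibhotla [7].

**Theorem 5.1.** *Let $U$ be a set of pairwise nonparallel unit vectors, and let $u\in U$.*

*(i) If $u$ is not a linear combination of the other members of $U$, there is an estimator, median unbiased in all directions of $U$, for which $u'\hat\theta$ is a sample median of the $u'X_i$.*

*(ii) Otherwise, for every estimator that is median unbiased in all directions of $U$, the variable $u'\hat\theta$ has the same distribution as $u'X_1$, under every $P$ with a density.*

*Proof.* (i) Choose $a$ with $u'a=1$ and $v'a=0$ for the other $v\in U$. Let $M$ be the sample median of the $u'X_i$; for even $m$, choose one of the two middle values by a fair coin. Take $\hat\theta=X_1+(M-u'X_1)a$.

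(ii) We may permute the sample at random before computing $\hat\theta$, since this does not change its distribution. Let $T(H_1,\dots,H_m)$ be the distribution of $\hat\theta$ when the $X_i\sim H_i$ are independent. This map is symmetric, multilinear and continuous in total variation.

Let $A$ pass through $\theta$ and have its normal in $U$. Suppose that $P_1,\dots,P_m$ have positive densities and are half-space symmetric about $\theta$. The same is true of their mixtures. So the symmetric multilinear form
$$T(H_1,\dots,H_m)(A)-\tfrac12\prod_iH_i(\mathbb R^k)$$
vanishes when every argument equals $\sum_ia_iP_i$ with $a_i\ge0$. The coefficient of $a_1\cdots a_m$ gives $T(P_1,\dots,P_m)(A)=1/2$. If $H_i$ is calibrated at $\theta$, then $EH_i$ is such a $P_i$. Hence $T$ is balanced at $A$.

For $H\in\mathcal H$ with $H(A)=1/2$, the measure $\Lambda_\theta+\delta_H-\delta_{N(\theta,2I)}$ lies in $\mathcal M_A$. It has total mass one and mean $H$. Proposition 2.1 therefore gives
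$$T(H,\dots,H)(A)=\tfrac12.\tag{5.1}$$
By approximation, (5.1) holds for every $H$ that has a density and satisfies $H(A)=1/2$.

Take $v\in U$ and rationals $a<b$. Choose a density that vanishes on the slab $\{a<v'y\le b\}$, is positive elsewhere, and has mass $1/2$ on each side. Applying (5.1) to $A(v,a)$ and $A(v,b)$ shows that, for almost every sample that avoids the slab, $\hat\theta$ avoids it too. Since there are countably many such slabs,
$$v'\hat\theta\in\{v'X_1,\dots,v'X_m\}\quad\text{almost surely}$$
whenever the observations have a joint density.

Choose a minimal linear relation $\sum_{j=1}^dc_ju_j=0$ among members of $U$, with $u_1=u$. No proper nonempty subsum is zero. Write $u_j'\hat\theta=u_j'X_{I_j}$. Then
$$\sum_jc_ju_j'X_{I_j}=0.$$
For each nonconstant pattern of indices, this is a nontrivial linear equation in the sample, and it has probability zero. So all the $I_j$ equal one index $I$, almost surely.

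Let $T^*(\mathbf H)$ be the distribution of $X_I$. It is continuous and satisfies $T^*(\mathbf H)\le\sum_iH_i$. It agrees with $T$ on half-spaces with normal $u_1$ or $u_2$, so it is balanced there. Apply Proposition 3.1(b) to the rule $H_c=T^*(\mathbf H)$, with $u_0=u_2$. It gives
$$T^*(H,\dots,H)(A)=H(A)$$
for all $H\in\mathcal H$ and all $A$ with normal $u$. Approximation extends this to every $H$ with a density. □

**Example 5.1.** (*Three treatments*) Let $X_i$ record, in block $i$, the difference between treatments 1 and 2 and the difference between treatments 2 and 3. The pairwise contrasts are $\theta_1$, $\theta_2$ and $\theta_1+\theta_2$. Their sample medians are median unbiased, but they do not add up. Lehmann [8] noted this incompatibility for median-based estimates of contrasts and proposed an adjustment. Suppose that only half-space symmetry is assumed. By Theorem 5.1, any three estimates that add up and remain exactly median unbiased have the marginal distributions of the estimates from a single block.

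**Remark 5.1.** An estimator that is median unbiased in all directions has distribution exactly $P$, by the Cramér–Wold device. So no correction of Tukey's median, or of any other multivariate median, can have this property and remain consistent. Under the stronger assumption of central symmetry, the sample mean already has it. Hoeffding [5] characterized the statistics with constant expectation when $P$ obeys finitely many fixed linear constraints. Here the constraints are infinite in number and move with $\theta$, and Proposition 2.1 is what reduces them to a single one.
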